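\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{Stability analysis of heterogeneous oligopoly games of many players with information lags: a $\sqrt{n\log\log n}$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far heterogeneous behavior can offset the local instability of a Cournot market with many firms. The market has $n$ boundedly rational firms, which react to total output with comparable sensitivities and with individual lags. Their normalized adjustment speeds stay away from $0$ and $2$, and a fixed fraction of the speeds range over intervals of at least a fixed length. Rational rivals and cost convexity enter through one number $\mu$. With bounded lags, stability requires $\mu$ of order $n$. We prove that $\mu$ of order $\sqrt{n\log\log n}$ is necessary and sufficient for some choice of lags to make the stability region fill almost the whole set of speeds. For arbitrary finite-memory mechanisms with bounded own feedback and a first response to news bounded away from zero, the exact order is $\sqrt n$. In particular, under isoelastic demand, identical linear costs and $o(\sqrt n)$ rational firms, the relative volume of the stability region tends to zero for every combination of such mechanisms.
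\end{abstract}

\section{General Assumptions}\label{sec:general}

Theocharis \cite{Theocharis} showed that a linear Cournot market of naive firms is unstable once it has more than three firms. Slow adjustment and increasing marginal costs can restore stability \cite{Fisher}, and so can capacity limits \cite{Puu}. Tramontana et al.\ \cite{Tramontana} proposed heterogeneity as a further remedy: if each entrant brings a new decision mechanism, the stability region may grow with the number of firms. Li \cite{Li} obtained such growth from two to five firms, with isoelastic demand and quadratic costs. These examples leave open how much heterogeneity itself can achieve in a large market. We answer this question up to constant factors in the following setting.

There are $N=n+m$ firms with outputs $q_i$, costs $C_i(q_i)$ and price $p(Q)$, where $Q=\sum_iq_i$. The marginal profit of firm $i$ is
$$M_i(q_i,Q)=p(Q)+q_ip'(Q)-C_i'(q_i).$$
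We fix a positive Cournot equilibrium $q^*$, near which $p$ and $C_i$ are twice continuously differentiable. At $q^*$ we assume
$$p'<0,\qquad u_i:=C_i''-p'>0,\qquad v_i:=-p'-q_i^*p''>0,$$
and we call $\gamma_i=v_i/u_i$ the \emph{sensitivity} of firm $i$.

The last $m\ge0$ firms are \emph{rational}: they satisfy $M_j(q_j(t),Q(t))=0$ in every period. The first $n$ firms are boundedly rational. When firm $i\le n$ chooses $q_i(t+1)$, it knows $q_i(t)$ and a market report $\widetilde Q=Q(t+1-d_i)$. The integer $d_i\ge1$ is its \emph{lag}. In \cite{Li} all lags equal $1$. The firm uses one of three \emph{standard mechanisms}.
\begin{enumerate}
\item \emph{Gradient adjustment:} $q_i(t+1)=q_i(t)+k_iq_i(t)M_i(q_i(t),\widetilde Q)$.
\item \emph{Adaptive best response:} it moves a fraction $k_i\in(0,1]$ of the way to its best response to $\widetilde Q-q_i(t)$.
\item \emph{Local monopolistic approximation:} it moves a fraction $k_i\in(0,1]$ of the way to the output $q$ that is optimal at the conjectured price $p(\widetilde Q)+p'(\widetilde Q)(q-q_i(t))$.
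\end{enumerate}
Write $x_i=q_i-q_i^*$ and $X=Q-Q^*$. All three mechanisms have the linearization
\begin{equation}\label{eq:standard}
x_i(t+1)=(1-l_i)x_i(t)-l_i\gamma_iX(t+1-d_i),
\end{equation}
where $l_i$ equals $k_iq_i^*u_i$, $k_iu_i/(u_i+v_i)$ and $k_iu_i/(u_i-p')$, respectively. We call $l_i$ the (normalized) \emph{speed}. Put
$$\gamma=\frac1n\sum_{i\le n}\gamma_i,\qquad g_i=\frac{\gamma_i}{\gamma},\qquad \mu=\frac1\gamma\Big(1+\sum_{j>n}\gamma_j\Big).$$
A rational firm has $x_j=-\gamma_jX$ to first order, so
\begin{equation}\label{eq:total}
\mu\gamma X(t)=\sum_{i\le n}x_i(t).
\end{equation}
We call $\mu$ the \emph{damping} of the market. For $p=1/Q$, $C_i=cq_i^\beta$, $1\le\beta\le2$ and $N\ge3$, one finds
\begin{equation}\label{eq:iso}
g_i=1,\qquad \mu=m+\frac{1+(\beta-1)(N-1)}{1-2/N}.
\end{equation}

Throughout, $a\in(0,1/2]$ is fixed and the following assumptions hold for the firms $i\le n$.
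\begin{itemize}
\item[(A1)] The sensitivities are comparable: $a\le g_i\le1/a$.
\item[(A2)] The speed $l_i$ ranges over a set $I_i\subset[a,2-a]$, which is either a point or an interval of length at least $a$. In the second case the firm is \emph{flexible}. At least $an$ firms are flexible.
\end{itemize}
Assumption (A2) separates heterogeneity from the classical remedy of letting the speeds tend to zero. It concerns $l_i$ and not $k_i$. In the market \eqref{eq:iso} with $\beta$ fixed, a gradient firm with fixed $k_i$ has $l_i\to0$ as $N\to\infty$.

The \emph{stability region} $S\subset I_1\times\dots\times I_n$ consists of the speed vectors for which all eigenvalues of the linearized system lie in the open unit disk. Its relative volume is $V=\Prob(S)$, where the $l_i$ are independent and uniform on the $I_i$. Probability is only a way of measuring $S$, and each game is deterministic. Our upper bounds on $V$ remain valid, with the same proofs, if eigenvalues on the unit circle are admitted. They therefore establish actual instability for the remaining speeds.

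Table \ref{tab:main} lists the results. The main one is the second line.

\begin{table}[htbp]
\centering
\caption{Order of the damping that is necessary and sufficient, under (A1) and (A2), for some game in the class to have $V$ close to $1$}
\label{tab:main}
\begin{tabular}{|l|c|c|}
\hline
class of games & order of $\mu$ & Propositions\\
\hline
standard mechanisms, bounded lags & $n$ & \ref{prop:bounded}\\
\hline
standard mechanisms, arbitrary lags & $\sqrt{n\log\log n}$ & \ref{prop:lower}, \ref{prop:upper}\\
\hline
all responsive mechanisms (Section \ref{sec:mech}) & $\sqrt n$ & \ref{prop:mech}, \ref{prop:trend}\\
\hline
\end{tabular}
\end{table}

The closest results for many firms concern mixtures of a few short-memory rules, as in Hommes, Ochea and Tuinstra \cite{Hommes} and Cavalli and Naimzada \cite{Cavalli}. It is also known that dispersed delays can stabilize a feedback loop described by a delay kernel \cite{Atay,Omi}. Our thresholds come from the fluctuations of finitely many firms around such a kernel. The use of Jensen's formula to limit what feedback can do goes back to Bode; see \cite{Sung} for discrete time. Its use for random series, and the method of Salem and Zygmund for bounding random trigonometric sums, are described in \cite{Kahane}.

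We write $f\lesssim g$ or $f=O(g)$ for an inequality with a constant that depends only on $a$. ``Large $n$'' means larger than such a constant. The average of $f$ over the unit circle is $\av f$. Jensen's formula says that if $f$ is analytic near the closed unit disk and $f(0)\ne0$, then $\av{\log|f|}\ge\log|f(0)|$, with equality exactly when $f$ has no zero in the open disk. In particular, $\av{\log|1-w|}=0$.

\section{Game of Firms with Bounded Lags}\label{sec:bounded}

We start with an elementary benchmark. Substituting $x_i(t)=x_iw^{-t}$ into \eqref{eq:standard} and \eqref{eq:total} gives a diagonal matrix plus a matrix of rank one. Its determinant is $\mu^{-1}F(w)\prod_i(1-(1-l_i)w)$, where
\begin{equation}\label{eq:F}
F(w)=\mu+\sum_{i=1}^ng_ih(l_i,w)w^{d_i},\qquad h(l,w)=\frac{l}{1-(1-l)w}.
\end{equation}
The nonzero eigenvalues of the system are the reciprocals of the zeros of this determinant. For $l\in[a,2-a]$ and $|w|\le1+a/2$,
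\begin{equation}\label{eq:hbound}
|1-(1-l)w|\ge a/2,\qquad |h(l,w)|\le4/a.
\end{equation}
Hence a speed vector belongs to $S$ if and only if $F$ has no zero in the closed unit disk. Note that $F(0)=\mu$ and $F(1)=\mu+n$.

\begin{proposition}\label{prop:bounded}
Consider standard mechanisms under (A1) and (A2). If $\mu>4n/a$, then $V=1$. For each $D$ there is $\kappa(a,D)>0$ such that $S$ is empty whenever all lags are at most $D$ and $\mu<\kappa(a,D)\,n$.
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:hbound} and $\sum_ig_i=n$. If the second fails, there is a sequence of stable games with $\mu/n\to0$. The functions $F/n$ are uniformly bounded on $|w|<1+a/2$, so a subsequence converges locally uniformly. The limit equals $0$ at $w=0$ and $1$ at $w=1$. By Hurwitz's theorem, $F$ eventually has a zero near $0$, a contradiction.
\end{proof}

If all $l_i\le1$, then $|h|\le1$ on the unit disk and $\mu>n$ suffices. By \eqref{eq:iso}, quadratic costs always give $\mu>n$. For such speeds the market of \cite{Li} is thus stable because of its costs, whether or not its firms differ.

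Unbounded lags behave differently. Take $g_i=l_i=1$ and $d_i=i$. Then
$$(1-w)F(w)=\mu-(\mu-1)w-w^{n+1}.$$
If $\mu>1$, the right side vanishes in the closed disk only at $w=1$, so the game is stable for every $n$. This covers \eqref{eq:iso} with linear costs and no rational firm. We therefore cannot expect $S$ to be empty in a large market, and must ask how large it is.

\section{Game of Firms with Responsive Mechanisms}\label{sec:mech}

In this section each firm $i\le n$ follows a rule of the form
$$q_i(t+1)=q_i(t)+l_i\Phi_i\big(q_i(t),q_i(t-1),\dots;Q(t),Q(t-1),\dots\big).$$
The function $\Phi_i$ has finitely many arguments, is continuously differentiable, and vanishes at the equilibrium. It may depend on $n$, but not on the speeds. The linearization is
$$x_i(t+1)=x_i(t)-l_i\sum_{d\ge1}\big(b_{id}\,x_i(t+1-d)+\gamma\alpha_{id}\,X(t+1-d)\big).$$
Put $A_i(w)=\sum_d\alpha_{id}w^d$ and $B_i(w)=\sum_db_{id}w^d$.

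We call the mechanisms \emph{responsive} if, for each flexible firm, $\sum_d|b_{id}|\le1/a$ and $A_i$ has a first nonzero coefficient of modulus at least $a/2$. Thus the firm has bounded feedback on its own output, and it reacts noticeably when news about the market first reaches it. The length of its memory is unrestricted. The standard mechanisms are responsive, with $A_i=g_iw^{d_i}$ and $B_i=w$.

The determinant of Section \ref{sec:bounded} becomes the polynomial
$$P(w)=\frac{F(w)}\mu\prod_{i=1}^n\big(1-w+l_iB_i(w)\big),\qquad F(w)=\mu+\sum_{i=1}^n\frac{l_iA_i(w)}{1-w+l_iB_i(w)}.$$
Since $P(0)=1$, we have $\av{\log|P|}=0$ on $S$. Also $\av{\log|1-w+l_iB_i|}\ge0$. Therefore
\begin{equation}\label{eq:jensen}
\av{\log|F|}\le\log\mu\qquad\text{on }S.
\end{equation}
We show that differences in speed make $|F|$ too large for \eqref{eq:jensen}. We use the following inequality from \cite{BC}, which is also stated in \cite[Theorem 1.2]{MMX}.

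\begin{proposition}[Bobkov--Chistyakov]\label{prop:BC}
If independent real random variables have densities bounded by $K_1,\dots,K_k$, then their sum has a density bounded by $\sqrt e\,(\sum_iK_i^{-2})^{-1/2}$.
\end{proposition}

\begin{corollary}\label{cor:small}
Let $y_1,\dots,y_k$ be independent and uniform on $[0,1]$. Let $G_i$ be complex linear fractional functions with $|G_i'|\ge s_i>0$ on $[0,1]$, apart from a possible pole. Put $s^2=\sum_is_i^2$. Then for all $z\in\mathbb C$ and $\eta>0$,
$$\Prob\Big(\Big|\sum_iG_i(y_i)-z\Big|\le\eta\Big)\lesssim\frac\eta s.$$
\end{corollary}
\begin{proof}
Let $s_1$ be the largest $s_i$. Each $G_i$ is injective and maps real numbers into a circle or a line. Such a curve has length at most $2\pi\eta$ inside a disk of radius $\eta$. Hence
\begin{equation}\label{eq:one}
\sup_z\Prob(|G_1(y_1)-z|\le\eta)\le2\pi\eta/s_1.
\end{equation}
This suffices if $s_1^2\ge s^2/2$, so assume $\sum_{i\ge2}s_i^2\ge s^2/2$.

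For $|\zeta|=1$, let $J_i$ be the set of $y\in[0,1]$ with $|\re(\zeta G_i'(y))|\ge s_i/2$, and let $p_i$ be its length. The average of $p_i$ over $\zeta$ is at least $2/3$. Fix $\zeta$ with $\sum_{i\ge2}p_is_i^2\ge\frac23\sum_{i\ge2}s_i^2$, and put
$$W=\sum_{i\ge2}p_i^2s_i^2\,\mathbf 1\{y_i\in J_i\}.$$
By convexity, $\E W=\sum_{i\ge2}p_i^3s_i^2\ge(2/3)^3s^2/2\ge s^2/8$. Moreover $\Var W\le s_1^2s^2$. Chebyshev's inequality gives $\Prob(W<s^2/16)\le256\,s_1^2/s^2$. This event is independent of $y_1$, so by \eqref{eq:one} it contributes at most $512\pi\eta s_1/s^2\lesssim\eta/s$.

Now condition on values of the indicators for which $W\ge s^2/16$. The $y_i$ remain independent. If $p_i>0$, then $\re(\zeta G_i)$ takes each value at most twice. Given $y_i\in J_i$, its density is therefore at most $4/(p_is_i)$. By Proposition \ref{prop:BC}, the conditional density of $\re(\zeta\sum_iG_i(y_i))$ is at most $4\sqrt{e/W}\lesssim1/s$. The claim follows.
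\end{proof}

Fix $w$ on the unit circle. For a flexible firm,
$$\left|\frac{\partial}{\partial l}\,\frac{lA_i}{1-w+lB_i}\right|=\frac{|1-w||A_i|}{|1-w+lB_i|^2}\ge\frac{a^2}{16}|1-w||A_i|.$$
After rescaling each $I_i$ to $[0,1]$, Corollary \ref{cor:small} gives
\begin{equation}\label{eq:small}
\Prob(|F(w)|\le\eta)\lesssim\frac{\eta}{\nu(w)},\qquad \nu(w)=|1-w|\Big(\sum_{i\text{ flexible}}|A_i(w)|^2\Big)^{1/2}.
\end{equation}
This leads to the following result.

\begin{proposition}\label{prop:mech}
Under (A1) and (A2), every game with responsive mechanisms satisfies $V\lesssim\mu/\sqrt n$.
\end{proposition}
\begin{proof}
For a flexible firm, Jensen's formula gives $\av{\log|A_i|}\ge\log(a/2)$. The inequality of arithmetic and geometric means then yields
$$\av{\log\nu}\ge\tfrac12\log(an)+\log(a/2).$$
Suppose $V>0$. By \eqref{eq:small}, $\Prob(\log(\nu/|F|)\ge y\mid S)\lesssim e^{-y}/V$ for almost every $w$. Integrating this tail over $y\ge\log(1/V)$ gives
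$$\E\big[\log(\nu/|F|)\mid S\big]\le\log(1/V)+O(1).$$
We average over $w$; Fubini's theorem applies because the positive part is integrable. By \eqref{eq:jensen}, we obtain $\log(\sqrt n/\mu)\le\log(1/V)+O(1)$.
\end{proof}

This proof uses nothing about the firms that are not flexible. They may have any finite-memory mechanisms and any speeds, so they may include gradient firms with fixed $k_i$.

\section{Game of Firms with Arbitrary Lags}\label{sec:lower}

We return to the standard mechanisms and show that they need more damping than $\sqrt n$. If many firms share a lag, their common reaction violates \eqref{eq:jensen}. Otherwise the fluctuation of $F$ resembles a circular Gaussian variable, and its rare large values violate \eqref{eq:jensen}.

Let $F$ be as in \eqref{eq:F}, and let $n_d$ be the number of firms with lag $d$. Put
$$f=\frac F{\sqrt n},\qquad r=\frac\mu{\sqrt n},\qquad \tau=\frac1n\max_dn_d.$$
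In this section $n$ is large and $r\le\log\log n$. Define
$$\Lambda_\varepsilon(z)=\tfrac12\log(|z|^2+\varepsilon^2),\qquad Y_\varepsilon=\av{\Lambda_\varepsilon(f)},\qquad Y_0=\av{\log|f|}.$$
Then $Y_\varepsilon\ge Y_0$, and $Y_0\le\log r$ on $S$.

Since $|A_i|=g_i\ge a$ on the circle, \eqref{eq:small} gives $\Prob(|f(w)|\le\eta)\lesssim\eta/|1-w|$. A probability is at most its square root, so
$$\E\big[\Lambda_\varepsilon(f(w))-\log|f(w)|\big]=\int_0^\infty\Prob(|f(w)|\le\eta)\frac{\varepsilon^2\,d\eta}{\eta(\eta^2+\varepsilon^2)}\lesssim\sqrt{\frac{\varepsilon}{|1-w|}}.$$
Averaging over $w$, we get
\begin{equation}\label{eq:smooth}
\E(Y_\varepsilon-Y_0)\lesssim\sqrt\varepsilon.
\end{equation}

\paragraph{Concentrated lags.}
Suppose that $\tau\ge(\log n)^{-1/2}$. The Taylor coefficients of $h(l,w)/(1-(1-a)w)$ are
\begin{equation}\label{eq:positive}
l(1-a)^j\sum_{k=0}^j\Big(\frac{1-l}{1-a}\Big)^k\ge0,
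\end{equation}
because $|1-l|\le1-a$. Hence the coefficient of $w^d$ in $(F-\mu)/(1-(1-a)w)$ is at least $\sum_{i:d_i=d}g_il_i\ge a^2n_d$. It follows that $\av{|F-\mu|}\ge a^3\tau n$.

Since $|F-\mu|\lesssim n$, we have $|F-\mu|\ge a^3\tau n/2$ on a set of measure $\gtrsim\tau$. On this set $|f|\ge n^{1/4}$, and $\Lambda_1\ge0$ everywhere. Thus $Y_1\gtrsim\tau\log n\ge\sqrt{\log n}$ for every speed vector. On $S$ this gives $Y_1-Y_0\gtrsim\sqrt{\log n}$. By \eqref{eq:smooth} and Markov's inequality,
\begin{equation}\label{eq:caseone}
V\lesssim(\log n)^{-1/2}\qquad\text{if }\tau\ge(\log n)^{-1/2}.
\end{equation}
For smaller $\tau$ we need the variance and the mean of $Y_\varepsilon$.

\paragraph{The variance.}
Write $h(l,w)=\sum_{j\ge0}h_j(l)w^j$, where $h_j(l)=l(1-l)^j$. On $[a,2-a]$ we have $|h_j|+|h_j'|\le\rho_j$ for numbers $\rho_j$ with $\sum_j\rho_j\lesssim1$. Let $\Theta=\overline f/(|f|^2+\varepsilon^2)$, so that $|\Theta|\le1/\varepsilon$. Then
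$$\frac{\partial Y_\varepsilon}{\partial l_i}=\frac{g_i}{\sqrt n}\re\sum_jh_j'(l_i)\av{\Theta w^{d_i+j}}.$$
For fixed $j$, each exponent $d_i+j$ occurs for at most $\tau n$ firms. The Cauchy--Schwarz and Bessel inequalities give
$$\sum_i\Big|\frac{\partial Y_\varepsilon}{\partial l_i}\Big|^2\lesssim\frac1n\sum_j\rho_j\sum_i|\av{\Theta w^{d_i+j}}|^2\lesssim\frac{\tau}{\varepsilon^2}.$$
The Poincar\'e inequality on a product of intervals of length at most $2$ has a constant independent of the dimension. Hence
\begin{equation}\label{eq:var}
\Var Y_\varepsilon\lesssim\tau/\varepsilon^2.
\end{equation}

\paragraph{The mean.}
Write $f=f_0+Z$ with $f_0=\E f$. The function $f_0$ is analytic near the closed disk and $f_0(0)=r$, so $\av{\log|f_0|}\ge\log r$. For $|w|=1$ put
$$\sigma(w)^2=\E|Z(w)|^2,\qquad\chi(w)=\E[Z(w)^2].$$
From $|h(l,w)-h(l',w)|\ge|l-l'||1-w|/4$ and (A1)--(A2) we get $\sigma(w)\ge\sigma_0|1-w|$, where $\sigma_0\in(0,1]$ depends only on $a$. Thus $\av{\log\sigma}\ge\log\sigma_0$. Next,
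$$\chi(w)=\frac1n\sum_{j,k}w^{j+k}\sum_ig_i^2\Cov\big(h_j(l_i),h_k(l_i)\big)w^{2d_i}.$$
By Parseval's identity, the inner sum has $L^2$ norm $\lesssim\rho_j\rho_k(\sum_dn_d^2)^{1/2}\le\rho_j\rho_kn\sqrt\tau$. Hence $\av{|\chi|}\lesssim\sqrt\tau$.

Let $G$ be a circular complex Gaussian variable with $\Prob(|G|\ge y)=e^{-y^2}$. We compare $Z(w)$ with $\sigma(w)G$ in two steps. The derivatives of $\Lambda_\varepsilon$ of order $k=1,2,3$ are $O(\varepsilon^{-k})$.

First, $Z(w)$ is a sum of $n$ independent centered vectors in $\mathbb R^2$ of size $O(n^{-1/2})$. Following Lindeberg, we replace them one at a time by Gaussian vectors with the same covariances. By Taylor's formula, this changes $\E\Lambda_\varepsilon(f_0+Z)$ by $O(\varepsilon^{-3}n^{-1/2})$ in total.

Second, the covariance matrices of $Z(w)$ and $\sigma(w)G$ differ by
$$\frac12\begin{pmatrix}\re\chi&\im\chi\\ \im\chi&-\re\chi\end{pmatrix}.$$
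Along the segment between two covariance matrices, the derivative of a Gaussian expectation is half the expected Hessian paired with their difference. This step therefore costs $O(\varepsilon^{-2}|\chi|)$.

Finally, averaging over the argument of $G$ gives
$$\E\Lambda_\varepsilon(f_0+\sigma G)\ge\E\log|f_0+\sigma G|=\E\max\{\log|f_0|,\log(\sigma|G|)\}.$$
The average of a maximum is at least the maximum of the averages. So the average of the right side over $w$ is at least
$$\E\max\{\log r,\log(\sigma_0|G|)\}\ge\log r+\Prob(\sigma_0|G|\ge er).$$
Altogether,
\begin{equation}\label{eq:mean}
\E Y_\varepsilon\ge\log r+\exp(-e^2r^2/\sigma_0^2)-O\big(\varepsilon^{-3}n^{-1/2}+\varepsilon^{-2}\sqrt\tau\big).
\end{equation}
These estimates give the first half of the main result.

\begin{proposition}\label{prop:lower}
Consider standard mechanisms under (A1) and (A2). There is $\kappa_0>0$, depending only on $a$, such that if $n$ is large and
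$$\mu\le\kappa_0\sqrt{n\log\log n},$$
then $V\lesssim(\log n)^{-1/40}$ for every choice of the lags.
\end{proposition}
\begin{proof}
Take $\kappa_0=\sigma_0/(e\sqrt{40})$ and $\varepsilon=(\log n)^{-1/10}$. By \eqref{eq:caseone} we may assume $\tau<(\log n)^{-1/2}$. Then \eqref{eq:mean} gives
$$\E Y_\varepsilon\ge\log r+(\log n)^{-1/40}-O\big((\log n)^{-1/20}\big).$$
On $S$ we therefore have $|Y_0-\E Y_\varepsilon|\ge\frac12(\log n)^{-1/40}$. On the other hand, \eqref{eq:smooth} and \eqref{eq:var} give $\E|Y_0-\E Y_\varepsilon|\lesssim(\log n)^{-1/20}$. Markov's inequality completes the proof.
\end{proof}

The same estimates show that, near this level of damping, some firms must use fairly old information.

\begin{proposition}\label{prop:length}
Consider standard mechanisms under (A1) and (A2). If $n$ is large, $\mu\le\sqrt n\,\log\log n$ and $V\ge1/2$, then
$$\max_id_i\gtrsim\frac{(\log n)^2}{\log\log\log n}.$$
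\end{proposition}
\begin{proof}
Put $d=\max_id_i$ and $J=2\log\log\log n$. By \eqref{eq:smooth} and Markov's inequality, some point of $S$ satisfies $\av{\log^+|f|}\le Y_1\le\log r+O(1)\le J$. Fix this point.

On the annulus $1\le|w|\le1+a/2$, the subharmonic function $\log^+|w^{-d}f(w)|$ is at most $\log n$, by \eqref{eq:hbound}. By the maximum principle, it is bounded by the Poisson integral of $\log^+|f|$ at $1/\overline w$ plus $\log n\cdot\log|w|/\log(1+a/2)$. On the circle $|w|=1+\eta$, with $\eta\le a/2$, this gives
$$\log|f(w)|\le d\eta+3J/\eta+O(\eta\log n).$$
The same bound holds at the interior point $w=1$, where $f(1)\ge\sqrt n$. Taking $\eta=12J/\log n$ yields $d\eta\ge\frac14\log n-O(J)$, as required.
\end{proof}

\section{Game of Firms with Dispersed Lags}\label{sec:upper}

We now construct lags that attain the order in Proposition \ref{prop:lower}. They must be dispersed enough to keep the mean of $F$ away from zero. They should also be short, because our bound on the fluctuation of $F$ grows with the longest lag. Both aims are met by making the mean an exponential.

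Let $n$ be large and $\mu\ge\sqrt n$. Put
$$K=\frac n\mu,\qquad\lambda=\log(1+K)\le\log n,\qquad\delta=\frac1{\log n}\le a,$$
and
$$h_*(w)=\frac1n\sum_ig_i\,\E h(l_i,w),\qquad\varphi(w)=\frac{\delta w}{1-(1-\delta)w},\qquad\psi=h_*\varphi.$$
The function $h_*$ is a convex combination of the functions $h(l,\cdot)$. As in \eqref{eq:positive}, with $\delta$ in place of $a$, the Taylor coefficients of $\psi$ are nonnegative. Also $\psi(0)=0$ and $\psi(1)=1$. Hence
$$\Omega(w)=\sum_{d\ge1}\omega_dw^d:=\frac{\varphi(w)}K\sum_{j\ge1}\frac{\lambda^j\psi(w)^{j-1}}{j!}$$
has nonnegative coefficients, and $\Omega(1)=(e^\lambda-1)/K=1$. So $(\omega_d)$ is a probability distribution on the lags, and $\omega_1=\delta\lambda/K\le\delta$. By construction,
\begin{equation}\label{eq:exp}
\mu+nh_*(w)\Omega(w)=\mu e^{\lambda\psi(w)}.
\end{equation}

Let $|w|\le1+\delta/2$ and $z=1-(1-\delta)w$, so that $\re z\ge\delta/2$. The identities $\varphi=\frac\delta{1-\delta}(z^{-1}-1)$ and $1-w=z-\delta w$ give
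$$|\varphi|\le3,\qquad\re\varphi\ge-2\delta,\qquad|(1-w)\varphi|\lesssim\delta.$$
Moreover, $h(l,w)-1=(l-1)(1-w)/(1-(1-l)w)$, so $|\psi-\varphi|\lesssim\delta$ by \eqref{eq:hbound}. Thus $|\psi|\lesssim1$ and $\re\psi\ge-O(\delta)$. Since $\lambda\delta\le1$, the modulus of \eqref{eq:exp} is $\gtrsim\mu$ on this disk. Since $\lambda\le K$, we also get $\Omega(1+\delta/2)\le n^{O(1)}$.

Let $D=\lceil\kappa(\log n)^2\rceil$ and $R=1+1/D$. If $\kappa=\kappa(a)$ is large enough, then
$$\sum_{d\ge D}\omega_dR^d\le\Omega(1+\delta/2)\Big(\frac R{1+\delta/2}\Big)^D\le n^{-2}.$$
Move all the probability of lags above $D$ to the lag $D$, and call the resulting polynomial $\widetilde\Omega(w)=\sum_{d=1}^D\widetilde\omega_dw^d$. Then $|\widetilde\Omega-\Omega|\le2n^{-2}$ for $|w|\le R$. Hence the function $T=\mu+nh_*\widetilde\Omega$ satisfies
\begin{equation}\label{eq:margin}
|T(w)|\gtrsim\mu\qquad\text{for }|w|\le R.
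\end{equation}
We obtain the second half of the main result.

\begin{proposition}\label{prop:upper}
Consider standard mechanisms under (A1) and (A2). There is $\kappa_1$, depending only on $a$, such that if $n$ is large and
$$\mu\ge\kappa_1\sqrt{n\log\log n},$$
then there are lags $d_i\le D=\lceil\kappa(\log n)^2\rceil$ for which $V\ge1-1/D$. Moreover, on a set of speeds of relative volume at least $1-1/D$, all eigenvalues have modulus less than $D/(D+1)$.
\end{proposition}
\begin{proof}
Draw the lags from $(\widetilde\omega_d)$, independently of each other and of the speeds. Then $\E F=T$. Let $\xi(\theta)$ be one of the four functions $\pm\re(F-T)$ and $\pm\im(F-T)$ at $w=Re^{\mathrm i\theta}$. Since $R^D\le e$, it is a sum of $n$ independent centered terms of size $O(1)$, whose derivatives are centered and of size $O(D)$. Hoeffding's lemma and independence give, for $s>0$,
$$\E e^{s\xi(\theta)}\le e^{O(s^2n)},\qquad\E\,\xi'(\theta)^2\lesssim nD^2.$$
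The maximum of a periodic function is at most its average plus its total variation, so
$$\max_\theta e^{s\xi}\le\av{e^{s\xi}}+2\pi s\av{|\xi'|e^{s\xi}}.$$
Take $s=\sqrt{(\log D)/n}$. The Cauchy--Schwarz inequality gives $\E\max_\theta e^{s\xi}\le D^{O(1)}$. We apply Markov's inequality to each of the four functions. With probability at least $1-1/D$,
\begin{equation}\label{eq:noise}
\max_{|w|=R}|F-T|\lesssim\sqrt{n\log D}\lesssim\sqrt{n\log\log n}.
\end{equation}
By Fubini's theorem, there is a fixed vector of lags for which \eqref{eq:noise} holds on a set of speeds of relative volume at least $1-1/D$. The maximum principle extends \eqref{eq:noise} to $|w|\le R$. If $\kappa_1$ is large, \eqref{eq:margin} shows that $F$ has no zero in this disk. By \eqref{eq:hbound}, all eigenvalues then have modulus less than $1/R$.
\end{proof}

By Proposition \ref{prop:length}, the length of these lags at the threshold is optimal up to a factor of order $\log\log\log n$. The same distribution also shows that the order $\sqrt n$ in Proposition \ref{prop:mech} is exact.

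\begin{proposition}\label{prop:trend}
Assume (A1) and (A2). If $n$ is large and $\mu\ge\sqrt n$, then there are responsive mechanisms for which $1-V\lesssim\sqrt n/\mu$.
\end{proposition}
\begin{proof}
Let firm $i$ apply its standard mechanism to the forecast
$$\widetilde Q=\sum_{d=1}^D\widetilde\omega_dQ(t+1-d)+s_i\big(Q(t)-Q(t-1)\big),$$
where $s_i=1$ for a trend follower and $s_i=-1$ for a contrarian. Then $B_i=w$ and $A_i=g_i(\widetilde\Omega+s_iw(1-w))$. The first coefficient of $A_i$ has modulus at least $a(1-\delta)\ge a/2$, so the mechanisms are responsive. We have
$$F-T=\sum_{j\ge0}w^j\Big[\widetilde\Omega(w)\sum_ig_i\big(h_j(l_i)-\E h_j(l_i)\big)+w(1-w)\sum_is_ig_ih_j(l_i)\Big].$$
Choose the signs independently and uniformly. Each sum over $i$ then has mean zero and standard deviation $\lesssim\rho_j\sqrt n$. Hence $\E\max_{|w|\le1}|F-T|\lesssim\sqrt n$, and this bound holds for some fixed choice of signs. The claim follows from \eqref{eq:margin} and Markov's inequality.
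\end{proof}

\section{Concluding Remarks}

For $n\ge4$, the damping \eqref{eq:iso} lies between one half of $1+m+(\beta-1)n$ and three times this number. Propositions \ref{prop:mech}, \ref{prop:lower} and \ref{prop:upper} therefore have the following consequence.

\begin{corollary}
Let $p=1/Q$ and $C_i=cq_i^\beta$ with $1\le\beta\le2$. Assume (A2) and let $n\to\infty$.
\begin{enumerate}
\item If $\beta=1$ and $m=o(\sqrt n)$, then $V\to0$ for all responsive mechanisms.
\item If $\beta=1$ and the mechanisms are standard, then the number of rational firms needed for some choice of lags to give $V\to1$ has exact order $\sqrt{n\log\log n}$.
\item If $m=0$ and the mechanisms are standard, then the cost convexity $\beta-1$ needed for some choice of lags to give $V\to1$ has exact order $\sqrt{(\log\log n)/n}$.
\end{enumerate}
\end{corollary}

Within this setting, heterogeneity alone does not remove the instability found by Theocharis, but it greatly reduces the help that is needed. With bounded lags, a positive fraction of the firms must be rational, or $\beta-1$ must stay away from zero. With suitably dispersed lags, a vanishing fraction of rational firms or almost linear costs are enough.

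The results are local and asymptotic. The convergence in Proposition \ref{prop:lower} is slow, and nothing here conflicts with the findings of \cite{Tramontana,Li} for a few firms. We have not determined the best constants $\kappa_0$ and $\kappa_1$, and we have not treated markets in which a few firms violate (A1).

\end{document}
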